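# Forecasting Least-Squares Fine-Tuning and the Minimax Regret of Costly Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A serving system that fine-tunes a small model pays for training before it knows whether training is worthwhile. For arbitrary decreasing learning curves, this forces linear regret. We study the curves produced by an actual learner: stochastic gradient descent (SGD) on the squared loss, with a constant step size in $(0,2)$ and features of norm at most one in any dimension. If the loss has a bounded second moment along the run, then $n$ i.i.d. examples determine the expected risk after $\Lambda n$ steps to within $O(n^{-\kappa/\Lambda})$, for a constant $\kappa>0$. The worst-case error can vanish if and only if $\Lambda=o(\log n)$.

We apply this to serving with one model per cluster, known cluster sizes, nonincreasing curves, and a fixed price per training example. The minimax regret on a cluster of $T$ requests is $\Theta(T\log\log T/\log T)$. If losses are also bounded and request features are free, regret $O(B^\star+K^{1/3}T^{2/3}\log T)$ is attainable over $K$ clusters, where $B^\star$ counts the offline oracle's updates. Without free features, the term added to $O(B^\star)$ must be $\Omega(T/\log T)$.

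## 1 Introduction

A small model can replace an expensive large model on some requests, provided it is first fine-tuned on them. Anonymous (2027) formalized the resulting decision problem. For each request, the learner uses the large model, uses the small model, or uses the large model and pays for a fine-tuning update.

That paper begins with an impossibility result. Two learning curves can coincide for a constant fraction of the horizon, after which only one keeps falling, so every algorithm has linear worst-case regret. These curves, however, are drawn by an adversary. An operator faces a curve generated by a training algorithm, and wants to know whether its future can be predicted for much less than the cost of training.

We answer this question for least-squares SGD, which covers linear heads, kernel models, and linearized networks. We impose no spectral decay, Gaussian design, realizability, or bound on the dimension or the optimal weights.

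The main obstacle is gradient noise. It perturbs the model, and the perturbed model generates further noise. Because of this feedback, we can bound the analytic continuation of the loss curve only in a sector, which is too small for optimal extrapolation. We show that each *order* of the feedback is controlled on a whole half-plane. Pairs of SGD runs that share a small fraction of their examples separate these orders.

The paper proves the following, under the assumptions of Section 2.

- **The forecast horizon has order $n\log n$.** With a second-moment bound on the loss, an explicit estimator predicts the risk up to step $\Lambda n$ with error $O(n^{-\kappa/\Lambda})$. For large $\Lambda$, the exponent is optimal up to a constant (Theorems 1 and 3). General smooth convex losses admit no such gain (Proposition 1).
- **The minimax serving regret is sublinear.** For nonincreasing curves and known cluster sizes, we determine it up to constants (Theorems 2 and 4). A slower sublinear rate needs only the training losses of one run.
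- **Free features make an instance-adaptive guarantee possible.** With bounded losses, they reduce the regret beyond $O(B^\star)$ on one cluster from $\Omega(T/\log T)$ to $O(T^{2/3}\log T)$ (Theorems 2 and 5).

### 1.1 Related Work

**Bandits with improving models.** Rising bandits (Metelli et al., 2022) and convergence-aware model selection (Xia et al., 2024) postulate the shape of the curve. Our actions and benchmark come from Anonymous (2027). The upper bound stated there concerns curves that are exactly linear and then flat. It does not cover our class, and we do not use it.

**Unseen species and extrapolation.** With orthonormal features, the learning curve is a missing-mass curve (see Hutter, 2021). Good & Toulmin (1956) gave the classical species extrapolator, and Orlitsky et al. (2016) and Valiant & Valiant (2016) established the $n\log n$ horizon. Polyanskiy & Wu (2019) found the error exponent by complex analysis. Theorem 3 extends this horizon to arbitrary feature geometry, where updates do not commute. Our lower bounds adapt the moment matching of this literature (Wu & Yang, 2019).

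Extrapolation stability is also known for completely monotone functions (Brown & Grabovsky, 2024) and for population ridge bias (*How Much Is Left to Learn?*, 2026). An SGD curve need not have either form.

**Estimating learnability.** Kong & Valiant (2018) estimate the best linear risk from fewer samples than the dimension. With unknown covariance, they assume features that are linear images of independent coordinates, and linear labels with independent noise. With known covariance, they need only about the square root of the dimension, which motivates Theorem 5. Blum & Hu (2018) also use unlabeled data to estimate a learner's performance.

**Dynamics of SGD.** Paquette et al. (2021) and Bordelon & Pehlevan (2021) compute learning curves from spectral information. Our expansion is related to the Volterra equation of the former and the noise expansion of Bach & Moulines (2013). We need a version that holds at complex times, uniformly over distributions.

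## 2 Problem Setup

An example is a pair $z=(x,y)\sim P$. The feature $x$ lies in the unit ball of a separable Hilbert space, and the target $y$ is real. Fix $\eta\in(0,2)$. On i.i.d. examples, SGD starts at $w_0=0$ and sets

$$r_t=y_t-\langle w_{t-1},x_t\rangle,\qquad w_t=w_{t-1}+\eta r_tx_t .$$

The risk is $R(w)=\mathbb E(y-\langle w,x\rangle)^2$, and the learning curve is

$$M(N)=\mathbb E R(w_N)=\mathbb E r_{N+1}^2 .$$

Each result specifies which of these assumptions it needs.

- **(A1)** $\mathbb E r_t^4\le1$ for every $t$.
- **(A2)** $M$ is nonincreasing.
- **(A3)** $|r_t|\le1$ almost surely for every $t$.

The constant 1 fixes the scale of $y$. Forecasting needs only (A1). Monotonicity is also assumed by Anonymous (2027).

### 2.1 Feedback and Loss Model

There are $T$ requests in $K$ clusters. The order of the clusters is fixed in advance, and their sizes $T_k\ge1$ are known. Requests are independent, and identically distributed within each cluster. A request in cluster $k$ carries an example from $P_k$ and a large-model loss in $[0,1]$ with unknown mean $\ell_k$. Each cluster has its own small model.

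After seeing the cluster, the learner takes one of three actions.

- Action $L$ incurs and reveals the large-model loss.
- Action $m$ incurs and reveals $(y-\langle w,x\rangle)^2$, where $w$ is the current small model.
- Action $F$ acts like $L$ and also buys $(x,y)$ at a price $c\in(0,1]$.

A served model must result from SGD on a subsequence of the examples bought in its cluster. Features are **free** if $x$ is revealed after every action, and **hidden** otherwise. They are hidden unless stated.

Our model differs from that of Anonymous (2027) in that the curves come from SGD, the feedback comes from realized examples, the cluster sizes are known, and restarts are permitted. Only Algorithm 2 restarts.

### 2.2 Benchmark and Regret

The oracle knows every curve. It trains and then commits, at total loss

$$J^\star=\sum_{k=1}^K\ \min_{0\le N\le T_k}\Big[N(\ell_k+c)+(T_k-N)\min\{\ell_k,M_k(N)\}\Big].$$

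Let $N_k^\star$ be the smallest minimizer and $B^\star=\sum_kN_k^\star$. The regret $\mathrm{Reg}$ is the learner's expected total loss minus $J^\star$. Write

$$\psi(t)=\frac{t\log\log(t+16)}{\log(t+16)}.$$

Positive constants $C$ and $\kappa$ may change between occurrences. They depend only on $\eta$, $c$, and any parameters explicitly fixed in a statement.

## 3 Lower Bound

Theorems 1 and 2 hold over instances satisfying all of (A1)–(A3).

### 3.1 Forecasting Lower Bound

**Theorem 1.** *Let $n,\Lambda\ge C$. Every estimator $\widehat M$ based on $n$ examples satisfies*

$$\sup_P\ \mathbb E\big|\widehat M-M(\lfloor\Lambda n\rfloor)\big|\ge\kappa\, n^{-C/\Lambda}.$$

With only smoothness and convexity, even a large constant factor is out of reach.

**Proposition 1.** *For every large $d$, there are a convex loss on $\mathbb R^d$ with 2-Lipschitz gradient and a family of distributions with the following properties. SGD with step size $1/2$ has uniformly bounded losses. Every forecast of its expected risk after $6d$ steps, made from $\kappa d$ examples, has worst-case expected error at least $1/100$.*

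### 3.2 Serving Lower Bound

A forecasting error causes regret only when it changes the right decision. We therefore construct indistinguishable curves that stay ordered over all relevant training lengths.

**Theorem 2.** *Suppose features are hidden.*

*(a) If every $T_k\ge C$, every algorithm has an instance with $\mathrm{Reg}\ge\kappa\sum_k\psi(T_k)$.*

*(b) Fix $C_0>0$ and let $K=1$. For $T\ge C$, every algorithm has an instance with $\mathrm{Reg}\ge C_0B^\star+\kappa T/\log T$.*

## 4 Algorithm

The method has three components:

- *Paired runs* separate the orders of gradient noise.
- *Extrapolation* carries the first few orders forward in time.
- *Forecast-based serving* chooses how long to train.

### 4.1 Paired Runs

Fix an overlap $\rho\in(0,1]$ and attach an independent pair of bits to each of $n$ examples. The pairs $(1,1)$ and $(0,0)$ have probability $\rho/2$ each, and the other two have probability $(1-\rho)/2$ each. Run SGD twice, once for each bit position. A run whose bit is zero receives the null example $x=0$, $y=0$.

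With residuals $r_i$ and $r_i'$, define

$$\widehat G(\rho,t)=\frac1\rho\sum_{i=1}^n\Pr(\mathrm{Poi}(2t)\ge i)\,r_ir_i'. \tag{1}$$

Lemma 4 shows that this estimates a function $G(\rho,t)=\sum_{j\ge0}\rho^jG_j(t)$ satisfying

$$G(1,t)=\int_0^t\mathbb E M(\mathrm{Poi}(s))\,ds\quad(t>0),\qquad |G_j(t)|\le|t|\Big(\frac{\eta}{2\cos\arg t}\Big)^j\quad(\operatorname{Re}t>0). \tag{2}$$

At $\rho=1$, these bounds are summable only when $\cos\arg t>\eta/2$. A finite number of orders is controlled throughout the half-plane.

### 4.2 Extrapolation

Given $0<u\le s$ and an integer $D\ge1$, define for $l=1,\dots,D$

$$t_l=\frac u{12}\Big(2+\frac lD\Big),\qquad \zeta_l=\frac{s-t_l}{s-u/12},\qquad \alpha_l=(1-\zeta_l^2)\prod_{i\ne l}\frac{\zeta_i(1-\zeta_i\zeta_l)}{\zeta_i-\zeta_l}. \tag{3}$$

To forecast up to step $\Lambda n$, take $u=n$, $D=\lfloor(\log n)/40\rfloor$, and $J=\lfloor D/(96\Lambda)\rfloor$. If $J=0$, output zero. Otherwise, for $i=1,\dots,J$, put

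$$\rho_i=\frac{i}{96\Lambda J},\qquad b_i=\prod_{j\le J,\ j\ne i}\frac{1-\rho_j}{\rho_i-\rho_j}.$$

With $\theta=\max\{\eta/2,1/2\}$ and $h=\theta^{J/2}$, the forecast is

$$\widetilde G(s)=\sum_{l=1}^D\alpha_l\Big(\frac{t_l}s\Big)^J\sum_{i=1}^Jb_i\widehat G(\rho_i,t_l),\qquad \widehat M(N)=\frac{\widetilde G((1+h)N)-\widetilde G(N)}{hN}. \tag{4}$$

**Theorem 3 (Forecasting).** *Assume (A1), and let $n,\Lambda\ge1$.*

*(a) The estimator (4) makes $2J=O((\log n)/\Lambda)$ passes over the examples and satisfies*

$$\mathbb E\max_{n\le N\le\Lambda n}|\widehat M(N)-M(N)|\le Cn^{-\kappa/\Lambda}.$$

*(b) Fix $0<\gamma<\frac2\pi\arccos\frac\eta2$. An estimator that sees only the training losses $r_1^2,\dots,r_n^2$ of one run satisfies the same bound with $\Lambda^{1/\gamma}$ replacing $\Lambda$ on the right.*

For any fixed accuracy, part (a) forecasts step $N$ from $O(N/\log N)$ examples and $O(N/\log N)$ gradient steps.

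### 4.3 Forecast-based Serving

Both algorithms run separately on each cluster, whose size we write as $T$.

**Algorithm 1: Forecast, then commit**

1. Set $n=\lceil a\psi(T)\rceil$ for a large constant $a$. If $4n>T$, always play $L$.
2. Play $F$ for $n$ rounds. Compute the mean large-model loss $\widehat\ell$ and the forecast $\widehat M$ with $\Lambda=T/n$.
3. Give each positive multiple $N$ of $n$ with $N+n\le T$ the score $N(\widehat\ell+c)+(T-N)\widehat M(N)$. Give the large model the score $T\widehat\ell$.
4. If the large model has the lowest score, commit to it. Otherwise let $\widehat N$ have the lowest score, and draw $U$ uniformly from $\{\widehat N,\dots,\widehat N+n-1\}$. Continue training to step $U$, then serve $w_U$.

With free features, the learner can also evaluate a run whose labels it mostly does not own. The residual vector of a run equals $Ay$, where the matrix $A$ depends only on the features (Lemma 2). Its loss is therefore a known quadratic form in the labels, which can be estimated by subsampling. Aaronson & Ambainis (2015) use such subsampling in query complexity.

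**Algorithm 2: Serving with free features**

Put $n_j=2^j\lceil T^{2/3}\rceil$. Stage $j=0,1,\dots$ consists of two halves of $2n_j$ rounds each. An incumbent model, initially the large one, serves every request that is not bought.

1. In the first half, buy each request independently with probability $2^{-j}$, and let $\xi_t$ indicate a purchase. The first half of stage 0 also gives the mean large-model loss $\widehat\ell$.
2. Form $A$ from the features of this half. Let $Q=A^\top VA$, where $V$ projects onto the last $n_j$ coordinates. Compute
$$\widehat Z_j=\frac1{n_j}\sum_{s,t}Q_{st}y_sy_t\frac{\xi_s\xi_t}{\mathbb E[\xi_s\xi_t]},\qquad I_j=\min\{\widehat\ell,\widehat Z_j\}+\frac{10n_j}T.$$
3. If $I_j$ is below all earlier indices, replace the incumbent. When $\widehat Z_j\ge\widehat\ell$, the replacement is the large model. Otherwise buy the entire second half and train a fresh model on it.

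### 4.4 Regret Analysis

**Theorem 4 (Minimax regret).** *If every cluster satisfies (A1) and (A2), Algorithm 1 has*

$$\mathrm{Reg}\le C\sum_k\psi(T_k).$$

*With the loss-only forecast of Theorem 3(b) and $n=\lceil aT(\psi(T)/T)^\gamma\rceil$, it has $\mathrm{Reg}\le C\sum_kT_k(\psi(T_k)/T_k)^\gamma$.*

The first bound matches Theorem 2(a). If every gradient step of the paired runs is also charged $c$, it grows by a factor $O(\log\log T)$.

**Theorem 5 (Instance-adaptive regret).** *If features are free and every cluster satisfies (A2) and (A3), Algorithm 2 has*

$$\mathrm{Reg}\le C\big(B^\star+K^{1/3}T^{2/3}\log(2T)\big).$$

*Proof sketch.* Algorithm 1 pays $O(n)$ for its initial purchases and $O(Tn^{-\kappa n/T})$ for forecasting error. Taking $n$ of order $\psi(T)$ balances these terms. Algorithm 2 needs to evaluate a run of length $N$ only to accuracy about $N/T$, which costs $O(T^{2/3})$ labels at each scale. The penalty in $I_j$ makes retraining far beyond $N^\star$ unlikely. Full proofs are in Appendix B. □

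## 5 Conclusion

Under a moment bound, least-squares learning curves can be forecast to any factor $o(\log n)$ beyond the sample, and no further. For nonincreasing curves and known cluster sizes, this fixes the minimax regret of costly adaptation. With bounded losses, free features reduce the regret beyond $O(B^\star)$ by a polynomial factor.

Our constants are not optimized, and we make no empirical claim. We do not know whether the loss-only exponent in Theorem 3(b) or the exponent $2/3$ in Theorem 5 is optimal. Feature learning and transfer between clusters are outside our model.

## A Lower Bound Proofs

### A.1 Two Indistinguishable Priors

Let $y=1$, and let $x$ equal the basis vector $e_s$ with probability $p_s$. Each visit to $s$ multiplies its residual by $1-\eta$. With $\beta=\eta(2-\eta)\in(0,1]$,

$$M(N)=\sum_sp_s(1-\beta p_s)^N.$$

These instances satisfy (A1)–(A3). Moreover, SGD on a subsequence of the first $N$ examples has risk at least $R(w_N)$.

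**Lemma 1.** *Fix $\sigma\ge1$. Let $S$ and $d$ be large integers with $S/\log S\le d\le S$, and let $D=\lceil2\log_2S\rceil$. There are probability measures $\nu_0,\nu_1$ on $[1,\infty)$ and priors $\Pi_0,\Pi_1$ on the instances above with the following properties, where*

$$\overline M_b(N)=\tfrac78e^{-7\beta N/(8d)}+\tfrac18\int e^{-\beta\lambda N/(8S)}\,d\nu_b(\lambda).$$

*(i) For $n\le S/(12\sigma D)$, the laws of $n$ examples under the two priors have total variation distance $o(1)$ as $S\to\infty$.*

*(ii) Under $\Pi_b$, with probability $1-O(1/S)$, both $M(N)$ and $R(w_N)$ are within $S^{-1/3}$ of $\overline M_b(N)$ for all $N\le S$.*

*(iii) We have $\nu_0(\{1\})\ge1/5$, and $\nu_1$ is supported on $[\sigma/2,\infty)$. If $\sigma=1$, then $\overline M_0(N)-\overline M_1(N)\ge e^{-CS/N}$ for $1\le N\le S$.*

*Proof.* **Matching moments.** Let $W$ be the distribution function of a sum of independent exponentials with rates $\mathcal R=\{1/2,1,4,\dots,D^2\}$. Partial fractions give

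$$W(\tau)=\sum_{\mu\in\mathcal R\cup\{0\}}\omega_\mu e^{-\mu\tau},\qquad\omega_0=1,\qquad\omega_\mu=-\prod_{\mu'\in\mathcal R\setminus\{\mu\}}\frac{\mu'}{\mu'-\mu}.$$

Here $|\omega_{1/2}|\le\prod_j(1+j^{-2})<4$ and

$$|\omega_{i^2}|=\frac{2(D!)^2}{(D-i)!\,(D+i)!\,(2i^2-1)}\le\frac2{i^2}.$$

Hence $\sum|\omega_\mu|<9$. Since $W(\tau)=O(\tau^{D+1})$ at zero, $\sum\omega_\mu\mu^k=0$ for $0\le k\le D$.

Place signed mass $\omega_\mu$ at $1+\sigma\mu$. The positive and negative parts have equal mass, less than 5. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. Their moments agree through degree $D$, and the first sentence of (iii) follows.

**The gap.** For $0<\tau\le1$, let $v=\lceil4/\tau\rceil$. By Markov's inequality, the exponentials with rates above $v^2$ sum to at most $\tau/2$ with probability at least $1/2$. The others sum to at most $\tau/2$ if each is at most $v^{-2}$. Therefore

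$$W(\tau)\ge\frac12\cdot\frac1{4v^2}\prod_{j\le v}\frac{j^2}{2v^2}\ge e^{-C/\tau}.$$

For $\sigma=1$, the gap in (iii) is at least $e^{-\tau}W(\tau)/40$ with $\tau=\beta N/(8S)$. This completes (iii).

**The priors.** Draw $\lambda_1,\dots,\lambda_S$ independently from $\lambda^{-1}d\nu_b(\lambda)$, placing the remaining probability at zero. Their mean is one, and their moments under the two priors agree through degree $D+1$. Give symbol $s$ the weight $\lambda_s/(8S)$, and add $d$ *plain* symbols of weight $7/(8d)$. Divide by the total weight $Z\ge7/8$ to obtain $p$.

**Indistinguishability.** It suffices to take $n=\lfloor S/(12\sigma D)\rfloor$. Draw independent Poisson counts with means $4n$ times the weights. Their total exceeds $n$ with probability $1-o(1)$, and in that case a random ordering supplies $n$ i.i.d. examples.

Each of the first $S$ means is at most $D/12$, because $\lambda_s\le2\sigma D^2$. Expand $e^{-u}u^j/j!$ in powers of $u$. The absolute coefficients of $u^k$ sum over $j$ to $2^k/k!$. So the two laws of one count have distance at most

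$$\sum_{k>D}\frac{(D/6)^k}{k!}\le\sum_{k>D}(e/6)^k\le2^{-D}.$$

Summing over the $S$ symbols proves (i).

**Concentration.** Write $\epsilon_S$ for any bound of the form $CS^{-1/2}\log^CS$. By Hoeffding's inequality, with probability $1-O(1/S)$, the total weight attached to each atom $\lambda$ is within $\epsilon_S$ of $\nu_b(\{\lambda\})/8$. There are at most $D+2$ atoms, so $|Z-1|\le\epsilon_S$.

We also have $\max_sp_s\le CD^2/S$. The inequalities $|(1-q)^N-e^{-qN}|\le q$ and $|e^{-u/Z}-e^{-u}|\le|\log Z|$ now give $|M-\overline M_b|\le\epsilon_S$.

Changing one example changes $R(w_N)$ by at most $2\max_sp_s$. McDiarmid's inequality and a union bound give $|R(w_N)-M(N)|\le\epsilon_S$ for all $N\le S$, with probability $1-O(1/S)$. □

### A.2 Proof of Theorem 1

Put $N=\lfloor\Lambda n\rfloor$. Apply Lemma 1 with $\sigma=1$ and $S=d=\lceil N+100n\log N\rceil$. For large $n$ we have $D\le6\log N$, so (i) applies. The gap at $N$ is at least

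$$e^{-CS/N}\ge\kappa N^{-C/\Lambda}.$$

For large $n$ and $\Lambda$, this exceeds $4S^{-1/3}$. By (i) and (ii), every estimator errs by at least a quarter of the gap with probability at least $1/3$ under one of the priors. Finally, $N^{-C/\Lambda}\ge\kappa n^{-C/\Lambda}$, because $\Lambda^{1/\Lambda}\le2$. □

### A.3 Proof of Theorem 2

We prove Bayesian lower bounds for one cluster. Part (a) then follows for $K$ clusters by using independent priors, since the other clusters supply only independent randomness.

Let the large-model loss be a constant $\ell$, the same under both priors. Replace each loss by its conditional mean given the instance, the past, and the action. This preserves expectations. If the learner plays $F$ in $N$ rounds and $m$ in $N'$ rounds, its loss exceeds $T\ell$ by at least

$$X=cN+N'\big(R(w_N)-\ell\big),$$

where $w_N$ is trained on all the purchased examples.

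Let $n=\lfloor S/(12\sigma D)\rfloor$ and $\mathcal E=\{N+N'\ge n\}$. This event is determined by the learner's randomness and at most $n$ i.i.d. examples. Lemma 1(i) gives $|\Pr_0(\mathcal E)-\Pr_1(\mathcal E)|=o(1)$. We work on the event in Lemma 1(ii). Since $S\ge T$ below, its complement contributes $O(1)$.

**Part (a).** Take $\sigma=1$, $d=\lceil\beta T/50\rceil$, and $S=\lceil aT\log\log T\rceil$. For a small enough constant $a$,

$$\overline M_0(N)-\overline M_1(N)\ge\varepsilon:=(\log T)^{-1/2}\qquad(d/8<N\le T).$$

Also $n=\Theta(\psi(T))=o(\varepsilon T)$. Define the continuous function

$$\Gamma(u)=\max_{d/8<N\le T}\big[(T-N)(u-\overline M_0(N))-cN\big].$$

We have $\Gamma(0)<0$. We also have $\Gamma(1/2)>0$, because $\overline M_0(\lceil T/16\rceil)\le1/4$. Choose a zero $u_0\in(0,1/2)$ and a maximizer $N^\circ$ there. Then $u_0>\overline M_0(N^\circ)\ge\varepsilon$ and $T-N^\circ\ge cN^\circ$, so $T-N^\circ\ge cT/2$. Set $\ell=u_0-\varepsilon/2$.

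Under either prior, if $N\le d/8$, the unseen plain symbols force $R(w_N)\ge3/4$. In that case $X\ge c(N+N')/4$.

Under $\Pi_0$, suppose $N>d/8$. If $R(w_N)\ge\ell$, then $X\ge cd/8$. Otherwise $\Gamma(u_0)=0$ gives $X\ge(T-N)\varepsilon/4$, and also $X\ge cN-(T-N)$. Splitting at $T-N=cT/4$ shows $X\ge c\varepsilon T/16$. Since $J^\star\le T\ell$, the Bayes regret under $\Pi_0$ is at least

$$\kappa n\Pr\nolimits_0(\mathcal E)-O(1).$$

Under $\Pi_1$, training for $N^\circ$ steps shows $J^\star\le T\ell-c\varepsilon T/8$. On $\mathcal E^c$ we have $N\le d/8$ and hence $X\ge0$. On $\mathcal E$, Lemma 1(ii) shows that the loss is at least $J^\star-2TS^{-1/3}$. The Bayes regret under $\Pi_1$ is therefore at least

$$\frac{c\varepsilon T}8\Pr\nolimits_1(\mathcal E^c)-O(T^{2/3}).$$

Averaging the two bounds proves (a).

**Part (b).** Take $S=T$, $d=\lceil T/\sigma\rceil$, and $\ell=1/100$.

Under $\Pi_0$, we have $\overline M_0(N)\ge e^{-1/8}/40>0.022$ for $N\le T$. Thus $B^\star=0$ and $X\ge\kappa(N+N')$.

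Under $\Pi_1$, we have $\overline M_1(N)\le e^{-\beta\sigma N/(16T)}$. Training for $\lceil T/\sqrt\sigma\rceil$ steps gives

$$cB^\star\le J^\star\le T\big(2/\sqrt\sigma+e^{-\beta\sqrt\sigma/16}+o(1)\big).$$

Fix $\sigma$ so large that $J^\star+C_0B^\star\le T/1000$.

If $\Pr_1(\mathcal E^c)\ge1/3$, the expected loss under $\Pi_1$ is at least $(T-n)/300$. The prior mean of $\mathrm{Reg}-C_0B^\star$ is then $\Omega(T)$. Otherwise $\Pr_0(\mathcal E)\ge1/2$, and its mean under $\Pi_0$ is $\Omega(n)=\Omega(T/\log T)$. □

### A.4 Proof of Proposition 1

The dual of a Gilbert–Varshamov code gives a set $\mathcal C\subset\{\pm1\}^d$ of size at most $e^{d/200}$ whose uniform element has $\lfloor\kappa d\rfloor$-wise independent uniform coordinates. Let $\mathcal P$ be the convex hull of all vectors $(a_iv_i)_i$ with $v\in\mathcal C$ and $a\in[0,1]^d$.

For a hidden $u\in\{\pm1\}^d$, an example is $(i,u_i)$ with $i$ uniform. Its loss is

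$$\tfrac12(w_i-u_i)^2+\tfrac1{2d}\operatorname{dist}(w,\mathcal P)^2.$$

Each updated coordinate is a convex combination of numbers in $[-1,1]$, so the losses stay bounded.

If $u\in\mathcal C$, the iterates remain in $\mathcal P$. The expected risk after $6d$ steps is then $\frac12(1-\frac3{4d})^{6d}<0.006$.

If $u$ is uniform on the cube, Hoeffding's inequality shows that, with probability $1-o(1)$, it agrees with every codeword in at most $0.6d$ positions. Then $\operatorname{dist}(u,\mathcal P)\ge0.4\sqrt d$, and every $w$ has risk at least $0.04$.

The uniform priors on $\mathcal C$ and on the cube give identical laws for $\lfloor\kappa d\rfloor$ examples, which proves the claim. □

## B Additional Algorithm Details and Proofs

### B.1 Stability of the Residuals

The norm bound below is the classical energy inequality for least mean squares (see Hassibi et al., 1996).

**Lemma 2.** *For any finite sequence of examples, $r=Ay$, where $A$ is unit lower triangular, depends only on the features, and satisfies $\|A\|\le2/(2-\eta)$. Replacing example $i$ by the null example changes $r$ to $r-r_iAe_i$.*

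*Proof.* The triangular form follows from $r_t=y_t-\eta\sum_{s<t}\langle x_s,x_t\rangle r_s$. Summing

$$\|w_t\|^2-\|w_{t-1}\|^2\le2\eta r_t(y_t-r_t)+\eta^2r_t^2$$

gives $(2-\eta)\|r\|^2\le2\langle r,y\rangle$, which is the norm bound. Replacing example $i$ by the null example has the same effect as changing $y_i$ to $y_i-r_i$. □

**Lemma 3.** *(i) Run SGD on each coordinate of $n$ independent pairs of examples, with residuals $r,r'$. For fixed $v_t\in[0,1]$, let $Z=\sum_tv_tr_tr_t'$. If all residuals have fourth moment at most one, then $\operatorname{Var}Z\le Cn^{3/2}$. If they are bounded by one, then $\operatorname{Var}Z\le Cn$.*

*(ii) Under (A1), $|M(v)-M(u)|\le C\sqrt{(v-u)/v}$ for all integers $0\le u<v$.*

*Proof.* (i) Let $V=\operatorname{diag}(v_t)$, and obtain $Z_i$ by nulling pair $i$. Lemma 2 gives

$$Z-Z_i=r_i(A^\top Vr')_i+r_i'(A'^\top Vr)_i-r_ir_i'(A^\top VA')_{ii}.$$

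Since $Z_i$ does not depend on pair $i$, the Efron–Stein inequality yields

$$\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2\le C\,\mathbb E\Big[\max_i(r_i^2+r_i'^2)\,\big(\|r\|^2+\|r'\|^2\big)\Big].$$

Under the moment bound, the two factors have $L^2$ norms $O(\sqrt n)$ and $O(n)$. For bounded residuals, they are at most $2$ and $2n$.

(ii) Since $0\le M\le1$, we may assume $v\le2u$. Nulling any example $i<t$ changes the mean square of residual $t$ from $M(t-1)$ to $M(t-2)$. Summing over $i$ gives

$$(t-1)\big(M(t-1)-M(t-2)\big)=2\,\mathbb E\big[r_t((A-I)r)_t\big]-\mathbb E\sum_{i<t}A_{ti}^2r_i^2.$$

Take a run of length $v+1$, and sum absolute values over $t\in\mathcal W=\{u+2,\dots,v+1\}$. By Cauchy–Schwarz, the first term contributes at most $C\sqrt{|\mathcal W|v}$.

For the second term, put $a_i=\sum_{t\in\mathcal W}A_{ti}^2$. Then $a_i\le C$ and $\sum_ia_i\le C|\mathcal W|$. Hence $\sum_ia_ir_i^2\le C(|\mathcal W|\sum_ir_i^4)^{1/2}$, whose mean is also at most $C\sqrt{|\mathcal W|v}$. Since $t-1\ge v/2$ on $\mathcal W$, the claim follows. □

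### B.2 Paired Run Analysis

**Lemma 4.** *Under (A1), there are entire functions $G_j$ such that $G(\rho,t)=\sum_j\rho^jG_j(t)$ is entire in $t$ and (2) holds. For $0\le t\le n/2$,*

$$\mathbb E|\widehat G(\rho,t)-G(\rho,t)|\le Cn^{3/4}/\rho.$$

*For one ordinary run and $0\le t\le n$, the statistic $\sum_{i\le n}\Pr(\mathrm{Poi}(t)\ge i)r_i^2$ estimates $G(1,t)$ with expected error at most $Cn^{3/4}$.*

*Proof.* **Operators.** Define $\Phi w\in L^2(P)$ by $(\Phi w)(x,y)=\langle w,x\rangle$. Put $\mathcal K=\Phi\Phi^*$ and $H=\Phi^*\Phi$. On an example $z=(x,y)$, SGD changes the error function $e=y-\Phi w$ to $e-\eta e(z)\Phi x$. Note that $\mathbb E_z[e(z)\Phi x]=\mathcal Ke$.

We work with trace-class tensors over complex $L^2(P)$, so $\|f\otimes g\|_1=\|f\|\|g\|$. By Cauchy–Schwarz, $\operatorname{diag}(f\otimes g)=fg$ extends to a contraction into $L^1(P)$. Write $\operatorname{tr}\Sigma=\int\operatorname{diag}\Sigma\,dP$. Define the bounded drift and noise operators

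$$\mathcal D=\eta(\mathcal K\otimes I+I\otimes\mathcal K),\qquad\mathcal N\Sigma=\eta^2\int(\operatorname{diag}\Sigma)(z)\ \Phi x\otimes\Phi x\ dP(z).$$

For paired runs, let $\Sigma_i=\mathbb E[e_i\otimes e_i']$, where $e_i,e_i'$ are the error functions after $i$ steps. Then $\Sigma_0=y\otimes y$. Each bit has mean $1/2$, and the product of the bits has mean $\rho/2$. Therefore

$$\Sigma_{i+1}=\big(I-\tfrac12(\mathcal D-\rho\mathcal N)\big)\Sigma_i.$$

For one ordinary run, $\mathbb E[e_i\otimes e_i]$ evolves by $I-(\mathcal D-\mathcal N)$. Define

$$G(\rho,t)=\int_0^t\operatorname{tr}\big(e^{-s(\mathcal D-\rho\mathcal N)}\Sigma_0\big)\,ds.$$

Averaging the two recursions over a Poisson number of steps gives the first part of (2), together with

$$G(\rho,t)=\frac12\sum_{i\ge1}\Pr(\mathrm{Poi}(2t)\ge i)\operatorname{tr}\Sigma_{i-1},\qquad G(1,t)=\sum_{i\ge1}\Pr(\mathrm{Poi}(t)\ge i)M(i-1).$$

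**Estimation.** We have $\mathbb E r_ir_i'=(\rho/2)\operatorname{tr}\Sigma_{i-1}$ and $|\operatorname{tr}\Sigma_i|\le1$. So the bias of (1) is at most $\mathbb E(\mathrm{Poi}(2t)-n)_+\le\sqrt n$. Given the bits, each residual is either zero or the residual of an ordinary run. Its fourth moment is thus at most one, and Lemma 3(i) bounds the variance. The same argument applies to the single-run statistic.

**Complex times.** The Dyson expansion for bounded operators gives $e^{-t(\mathcal D-\rho\mathcal N)}\Sigma_0=\sum_j\rho^j\Psi_j(t)$, locally uniformly in $t\in\mathbb C$, where

$$\Psi_0(t)=e^{-t\mathcal D}\Sigma_0,\qquad\Psi_{j+1}(t)=\int_0^te^{-(t-s)\mathcal D}\mathcal N\Psi_j(s)\,ds.$$

Set $G_j(t)=\int_0^t\operatorname{tr}\Psi_j(s)\,ds$. Fix a direction $\omega=e^{\mathrm i\varphi}$ with $|\varphi|<\pi/2$. Since $\mathcal K\Phi=\Phi H$, the spectral theorem gives

$$\int_0^\infty\big\|e^{-u\omega\mathcal D}(\Phi x\otimes\Phi x)\big\|_1du=\int_0^\infty\big\langle x,He^{-2u\eta\cos\varphi\,H}x\big\rangle\,du\le\frac1{2\eta\cos\varphi}.$$

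By Tonelli's theorem and the contraction property of $\operatorname{diag}$, for every $v>0$,

$$\int_0^v\|\Psi_{j+1}(u\omega)\|_1du\le\frac\eta{2\cos\varphi}\int_0^v\|\Psi_j(u\omega)\|_1du.$$

Finally, $\|\Psi_0(u\omega)\|_1\le\mathbb E y^2\le1$. Induction proves the second part of (2). □

### B.3 Extrapolation Analysis

The weights (3) come from classical optimal recovery with Blaschke products (Osipenko, 1976).

**Lemma 5.** *If $g$ is analytic near the disc $|t-s|\le s-u/12$, then*

$$\Big|g(s)-\sum_l\alpha_lg(t_l)\Big|\le e^{-Du/(12s)}\max_{\text{disc}}|g|.$$

*Moreover, $|\alpha_l|\le\bar\alpha_l$ for numbers that depend only on $l$ and $D$ and satisfy $\sum_l\bar\alpha_l\le22^D$.*

*Proof.* Use the coordinate $\zeta=(s-t)/(s-u/12)$. Then $\zeta_l=1-\delta(1+l/D)$, where $u/(12s)\le\delta\le1/11$.

The product $B(\zeta)=\prod_l(\zeta-\zeta_l)/(1-\zeta_l\zeta)$ has modulus one on the unit circle. By the residue theorem, the error equals

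$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{B(0)\,g(t(\zeta))}{\zeta B(\zeta)}\,d\zeta.$$

The first claim follows from $|B(0)|\le e^{-\delta D}$.

Since $1-\zeta_i\zeta_l\le4\delta$, we may take $\bar\alpha_l=(4D)^{D-1}/((l-1)!\,(D-l)!)$. These numbers sum to $(8D)^{D-1}/(D-1)!\le(8e)^D\le22^D$. □

### B.4 Proof of Theorem 3

**Part (a).** If $J=0$, then $(\log n)/\Lambda$ is bounded and the claim follows from $M\le1$. Assume $J\ge1$, and let $s\in[n,2\Lambda n]$.

*Isolating the low orders.* Write

$$Q(t)=\sum_ib_iG(\rho_i,t)=\sum_jq_jG_j(t),\qquad q_j=\sum_ib_i\rho_i^j.$$

For any $f$, the sum $\sum_ib_if(\rho_i)$ is the value at 1 of the polynomial interpolating $f$ at the $\rho_i$. In Newton's form it equals

$$\sum_{k=1}^Jf[\rho_1,\dots,\rho_k]\prod_{l<k}(1-\rho_l).$$

For $f(\rho)=\rho^j$, all divided differences at nonnegative nodes are nonnegative, including the one in the interpolation remainder. Hence $0\le q_j\le1$, with $q_j=1$ for $j<J$. By (2),

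$$|Q(s)-G(1,s)|\le Cs\theta^J. \tag{5}$$

*Bounding $Q$ on a disc.* Let $|t-s|\le s-n/12$ and put $\chi=2s/|t|$. Since $|t|^2\le2s\operatorname{Re}t$ and $|t|\ge n/12$,

$$1\le\frac1{\cos\arg t}\le\chi\le48\Lambda.$$

In particular, $\rho_i\chi\le1/2$. For $f(\rho)=1/(1-\rho\chi)$,

$$f[\rho_1,\dots,\rho_k]=\frac{\chi^{k-1}}{\prod_{l\le k}(1-\rho_l\chi)}\le2^k\chi^{k-1}.$$

Newton's form gives $\sum_jq_j\chi^j\le2(2\chi)^J$, so (2) yields $|Q(t)|\le2|t|(2\chi)^J$. The entire function $g(t)=(t/s)^JQ(t)/s$ is therefore bounded by $4^{J+1}$ on the disc. Lemma 5 recovers $g(s)=Q(s)/s$ with error at most

$$4^{J+1}e^{-D/(24\Lambda)}\le4^{J+1}e^{-4J}\le4\theta^J. \tag{6}$$

*Sampling error.* Equal spacing of the $\rho_i$ gives

$$\sum_i\frac{|b_i|}{\rho_i}\le\sum_{i=1}^J\frac{(96\Lambda J)^J}{i!\,(J-i)!}\le(192e\Lambda)^J\le e^{D/10}.$$

For every $s$, replacing $G$ by $\widehat G$ changes the recovered value by at most

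$$\frac1n\sum_{l,i}\bar\alpha_l|b_i|\,\big|\widehat G(\rho_i,t_l)-G(\rho_i,t_l)\big|.$$

This quantity does not depend on $s$. By Lemma 4, its mean is at most $C\,22^De^{D/10}n^{-1/4}\le Cn^{-1/6}\le C\theta^J$. Combining this with (5) and (6),

$$\mathbb E\sup_{n\le s\le2\Lambda n}\frac{|\widetilde G(s)-G(1,s)|}s\le Ch^2. \tag{7}$$

*Recovering the last iterate.* By (2), the difference quotient in (4), taken with the true $G(1,\cdot)$, equals $\mathbb E M(U)$. Here $U$ is Poisson with a mean drawn uniformly from $[N,(1+h)N]$.

Since $\mathbb E|U-N|\le hN+\sqrt{2N}$, Lemma 3(ii) and Jensen's inequality give

$$|\mathbb E M(U)-M(N)|\le C(\sqrt h+n^{-1/4}).$$

By (7), estimating the quotient adds at most $Ch$ to the expected maximal error. The total is at most $C\theta^{J/4}\le Cn^{-\kappa/\Lambda}$.

**Part (b).** Use the same $D$; the case $D=0$ is trivial. Since $\cos(\gamma\pi/2)>\eta/2$, (2) shows that $g(t)=G(1,t^\gamma)/t^\gamma$ is analytic and bounded by $C$ on $\operatorname{Re}t>0$.

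Apply Lemma 5 with $u=n^{1/\gamma}$ and center $s^{1/\gamma}$. The required times $t_l^\gamma$ lie in $[n/6,n]$, where the single-run statistic of Lemma 4 applies. We obtain (7) with right side

$$C\exp\Big(-\frac D{12(2\Lambda)^{1/\gamma}}\Big)+C\,22^Dn^{-1/4}\le Cn^{-\kappa/\Lambda^{1/\gamma}}.$$

Choose $h^2=n^{-\kappa/\Lambda^{1/\gamma}}$ and repeat the last step of part (a). □

### B.5 Proof of Theorem 4

Regret is additive, so consider one cluster. We may assume that its size $T$ is large. For each candidate $N$, let

$$\overline R_N=\frac1n\sum_{j=N}^{N+n-1}R(w_j).$$

By (A2), $\mathbb E\overline R_N\le M(N)$. The terms $r_{j+1}^2-R(w_j)$ are martingale differences of variance at most one. Together with Lemma 3(i), this shows that $\overline R_N$ has standard deviation at most $CT^{3/4}/n$. Define

$$\Delta=|\widehat\ell-\ell|+\max_N|\widehat M(N)-M(N)|+\max_N(\overline R_N-M(N))_+.$$

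There are at most $T/n$ candidates. By Theorem 3(a), for a large enough constant $a$,

$$\mathbb E\Delta\le n^{-1/2}+Cn^{-\kappa n/T}+CT^{7/4}/n^2\le C/\log T.$$

Let $\widehat V$ be the lowest score, and let $V$ be the lowest score computed from the true $\ell$ and $M$. Then $\widehat V\le V+T\Delta$.

Averaged over $U$, the served model has risk $\overline R_{\widehat N}$. Whichever option is selected, the expected total loss is therefore at most

$$2n+\mathbb E[\widehat V+T\Delta]\le V+2n+2T\,\mathbb E\Delta.$$

It remains to show $V\le J^\star+2n$. If the oracle commits to the large model, or if $N^\star>T-2n$, this follows from $V\le T\ell$. Otherwise the first multiple of $n$ above $N^\star$ is a candidate, and (A2) bounds its true score by $J^\star+2n$.

The regret is thus $O(n+T/\log T)=O(\psi(T))$. For the loss-only version, Theorem 3(b) and the stated choice of $n$ again give $\mathbb E\Delta\le C/\log T$, and the rest is unchanged. □

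### B.6 Proof of Theorem 5

Consider one cluster and the $O(\log(2T))$ stages whose first half is completed.

**Estimation.** Let $Z_j=y^\top Qy/n_j$ and $z_j=\mathbb E Z_j$. By (A2),

$$M(2n_j)\le z_j\le M(n_j).$$

Lemma 3(i) and (A3) give $\operatorname{Var}Z_j\le C/n_j$. Put $q=2^{-j}$ and $u_t=\xi_t/q-1$. Then

$$n_j(\widehat Z_j-Z_j)=\sum_tu_t\big(2y_t(Qy)_t-Q_{tt}y_t^2\big)+\sum_{s\ne t}Q_{st}y_sy_tu_su_t.$$

The $u_t$ are independent and centered, with variance at most $1/q$. Also $|y_t|\le1$, because $y_1=r_1$, and $\|Q\|\le C$. Given the examples, the right side has second moment at most

$$C\big(\|Qy\|^2+\|Q\|_F^2\big)/q^2\le Cn_j/q^2.$$

Hence $\epsilon_j=|\widehat\ell-\ell|+|\widehat Z_j-z_j|$ satisfies

$$\mathbb E\epsilon_j^2\le Cn_j/n_0^2\le Cn_jn_0/T^2. \tag{8}$$

**Comparison with the oracle.** Put $\mu=\min\{\ell,M(N^\star)\}$ and $v_j=\min\{\ell,z_j\}+10n_j/T$, so that $|I_j-v_j|\le\epsilon_j$. Comparing the oracle with training for $2n_j$ steps gives

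$$T\mu\le J^\star\le4n_j+T\min\{\ell,z_j\}.$$

Thus $v_j\ge\mu+6n_j/T$.

Let $i$ be the first index with $n_i\ge N^\star$, so $n_i\le2N^\star+n_0$. The stages through $i$ cost $O(n_i)$ in total. If the horizon ends during them, we are done. Otherwise (A2) gives $v_i\le\mu+10n_i/T$.

**Extra adaptation.** For $j>i$, we have $v_j-v_i\ge n_j/T$. A replacement in stage $j$ therefore requires $\epsilon_i+\epsilon_j\ge n_j/T$. By (8), this has probability at most $Cn_0/n_j$. Expected retraining cost is thus $O(n_0)$ per stage. The first half adds $2n_0$ expected purchases.

**Serving regret.** No action depends on the current example, so we may replace serving losses by risks. The second halves are independent of all the estimates. Given the estimates, an incumbent from stage $j$ has expected risk $\ell$ or $M(2n_j)$. In both cases this is at most $I_j-10n_j/T+\epsilon_j$.

After stage $i$, the incumbent satisfies $I_j\le I_i$. Its expected risk, given the estimates, is at most

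$$\mu+\frac{10n_i}T+\epsilon_i+\sum_j\Big(\epsilon_j-\frac{n_j}T\Big)_+.$$

By (8), $\mathbb E\epsilon_i\le Cn_i/T$. The inequality $(x-b)_+\le x^2/(4b)$ shows that each term of the sum has mean at most $Cn_0/T$.

Adding all contributions and using $J^\star\ge T\mu$, the regret on cluster $k$ is at most

$$C\big(N_k^\star+T_k^{2/3}\log(2T_k)\big).$$

The theorem follows from $\sum_kT_k^{2/3}\le K^{1/3}T^{2/3}$. □
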